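# The Degree Threshold for Detection in Shuffled Regression via Multigraph Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $n$ Gaussian covariates in $\mathbb R^d$ and $n$ responses in $\mathbb R^m$, listed in unrelated orders. The detection problem in shuffled regression is to decide whether the responses are independent of the covariates or are an unknown projection of them with noise level $\sigma$. For $\sigma=0$, Li proved that polynomial tests of degree $o((d/m)^{1/4})$ fail, and conjectured that degree $\Theta(d/m)$ is necessary and sufficient.

We prove the necessity and disprove the sufficiency, for every $m=o(d)$ and every $n$. We also locate the threshold, with its constant. Let $\kappa=(1+\sigma^2)^2d/m\to\infty$. If $m/(1+\sigma^2)\gg\log^2\kappa$ and $n\ge\mathrm{poly}(\kappa)$, polynomial tests pass from vanishing advantage to strong separation at degree $(2e+o(1))\kappa\log^2\kappa$. The optimal test compares counts of regular multigraphs of logarithmic vertex degree. When $m\le\log d$, the degree must be at least of order $(d\log d)^{1+1/m}$.

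## 1 Introduction

Regression without correspondence arises when covariates and responses are collected separately, as in record linkage and header-free communication [PWC18, ZSL19]. Before fitting a model to such data, one would like to know whether the two lists are related at all, and how expensive it is to find out.

We study the formulation of Li [Li25]. We observe $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times m}$, where $m\le d$. Under the null law $\mathbb P_0$, all entries are independent standard Gaussians. Under the alternative $\mathbb P_1$,
$$Y=\rho\,\Pi XQ+\sqrt{1-\rho^2}\,Z,\qquad \rho=(1+\sigma^2)^{-1/2}.$$
Here $X$ and $Z$ are standard Gaussian, $\Pi$ is a uniform permutation matrix, and $Q$ is uniform among $d\times m$ matrices with orthonormal columns. The four matrices are independent. The case $m=1$ is ordinary shuffled regression, and $m=d$ is Procrustes matching.

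A polynomial $f$ *strongly separates* the two laws if its standard deviation under each is $o(|\mathbb E_1f-\mathbb E_0f|)$. It *weakly separates* them if this holds with $O$ in place of $o$. The low-degree advantage [KWB19] is
$$\mathrm{Adv}_{\le D}=\sup_{1\le\deg f\le D}\frac{\mathbb E_1f-\mathbb E_0f}{\sqrt{\mathrm{Var}_0f}}.$$
If it tends to zero, then no polynomial of degree at most $D$ achieves even weak separation.

Li showed that the advantage vanishes when $D=o((d/m)^{1/4})$, and also when $m=d$ and $D=o(\sigma)$. For $\sigma=0$ and $d/m\ge\mathrm{polylog}(n)$, he conjectured that strong separation is possible exactly from degree $\Theta(d/m)$ onward [Li25, Remark 1.6]. For $m=d$, he anticipated the threshold $\Theta(\sigma)$ [Li25, Remark 1.5].

Later work addressed the square case. Niu, Schramm and Xu [NSX26] matched the rows by counting trees above a constant correlation, and bounded the advantage of tree polynomials below it. For the related model of spherical geometric graphs, Huang, Jiao, Li and Li [HJLL26] ruled out degrees $o(\min\{\rho^{-2},d\})$. The information-theoretic side of detection is studied by Gong, Wu and Xu [GWX26].

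We settle Li's conjecture and identify the correct threshold. Define
$$\kappa=\frac{d}{m\rho^4},\qquad D_*=2e\,\kappa\log^2\kappa.$$

**Theorem 1.1.** *Suppose that $\kappa\to\infty$ and $m\rho^2/\log^2\kappa\to\infty$. Fix $\varepsilon\in(0,1)$.*

1. *If $D\le(1-\varepsilon)D_*$, then $\mathrm{Adv}_{\le D}=o(1)$, whatever the value of $n$.*
2. *If $n\ge\kappa^{25}$, then a polynomial of degree at most $(1+\varepsilon)D_*$ strongly separates $\mathbb P_0$ and $\mathbb P_1$.*

A second lower bound, Theorem 2.3, covers every $m=o(d)$. It shows that the conjectured degree is always too small by a factor of order at least $\log^2(d/m)$. For bounded $m$, it is too small by a power of $d$.

| Regime | Ruled out in [Li25] | Predicted in [Li25] | This work |
|---|---|---|---|
| $\sigma=0$, $\log^2d\ll m\ll d$ | $o((d/m)^{1/4})$ | $\Theta(d/m)$ | $(2e+o(1))\frac dm\log^2\frac dm$ |
| $m=d$, $\sigma\to\infty$, $d\gg\sigma^2\log^2\sigma$ | $o(\sigma)$ | $\Theta(\sigma)$ | $(32e+o(1))\sigma^4\log^2\sigma$ |
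| $\sigma=0$, $m\le\log d$ | $o((d/m)^{1/4})$ | $\Theta(d/m)$ | $\Omega((d\log d)^{1+1/m})$ |

*Table 1. The degree needed for detection. The upper bounds in the first two rows assume $n\ge\kappa^{25}$.*

These are unconditional statements about polynomials. They are not lower bounds for all algorithms, since lattice reduction solves noiseless instances [HSS17]. When $m\rho^2=O(\log^2\kappa)$, we prove no matching upper bound.

### 1.1 Key Challenges and New Ideas

The unknown rotation destroys the correlation between single entries of $X$ and $Y$. Correlation survives between pairs of entries that share a column, and [NSX26] uses this by counting trees whose feature nodes have degree two. Each matched pair has squared correlation about $1/\kappa$. There are only exponentially many trees, which is too few when $\kappa\to\infty$. We instead count regular multigraphs of vertex degree about $\log\kappa$. Invariant statistics indexed by regular multigraphs also appear in tensor problems [KMW24].

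The difficulty is that our graphs can have many more edges than $Y$ has columns. Columns must then be reused, counts of different graphs are far from orthogonal, and Weingarten approximations do not apply. We avoid treating the graphs one at a time. Their sum is an expectation over one auxiliary Gaussian matrix, so its moments become products of traces. A comparison between dimensions bounds all these traces at once.

Hölder's inequality then controls the variance, but it loses a constant factor in the degree. The loss comes from configurations in which two copies of the statistic interact on few vertices. We remove it by showing that two independently tilted Gaussian matrices still have a small inner product.

For the lower bounds, we expand the advantage exactly in Schur functions. The average over $\Pi$ gives a product formula of the kind used for broken samples [BH05, JWX25], and the average over $Q$ is a classical zonal integral. A concavity argument reduces the result to the same Gaussian traces.

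### 1.2 Notation and Organization

Logarithms are natural, and $C$ is an absolute constant that may change between lines. We write $(n)_v=n(n-1)\cdots(n-v+1)$. The $L^k$ norm of a random variable is $\|\cdot\|_k$, and the Euclidean norm of a matrix or tensor is $\|\cdot\|_F$. Limits are taken along a sequence of parameters, and inequalities need only hold far enough along it.

Section 2 defines the test and states the results. Section 3 reduces the upper bound to a mean and a variance estimate. Section 4 bounds Gaussian traces, and Sections 5 and 6 prove the two estimates. Section 7 proves the lower bounds.

## 2 Main Results

### 2.1 Test Statistic

The Hermite tensor of a vector $x$ is $H_\ell(x)=\mathbb E(x+\sqrt{-1}\,g)^{\otimes\ell}$, where $g$ is standard Gaussian. For $G\in\mathbb R^{d\times m}$, put
$$K_G(x,y)=\frac1{\ell!}\big\langle H_\ell(x),\,G^{\otimes\ell}H_\ell(y)\big\rangle.$$
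Let $G$ have independent standard Gaussian entries, and write $X_i,Y_i$ for the rows of the data. Our statistic is
$$F(X,Y)=\sum_{\phi,\psi}\mathbb E_G\prod_{u=1}^vK_G\big(X_{\phi(u)},Y_{\psi(u)}\big),\tag{1}$$
where $\phi$ and $\psi$ range over injections $[v]\to[n]$. It has degree $2j$, where $j=v\ell$. Given $\varepsilon>0$, we take
$$\ell=\text{the least odd integer}\ge\log\kappa,\qquad v=\text{the least even integer}\ge(1+\varepsilon)e\kappa\ell.\tag{2}$$

### 2.2 Regular Multigraphs

The following heuristic explains (2) and is not used in the proofs. The expectation over $G$ pairs its $j$ occurrences. Each pairing is an $\ell$-regular multigraph on $[v]$, and it contributes the product of a weighted count of that graph in $X$ and a weighted count in $Y$.

There are roughly $(j-1)!!/(\ell!^v\,v!)$ isomorphism classes, each with squared correlation about $\kappa^{-j/2}$. Up to lower-order factors, the squared signal-to-noise ratio should be
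$$\left[\frac1v\Big(\frac{ej}{\kappa\ell^2}\Big)^{\ell/2}\right]^v.$$
This is large once $j>e^{-1}\kappa\ell^2v^{2/\ell}$. The right side is minimized at $\ell\approx\log v\approx\log\kappa$, which gives $2j\approx D_*$.

### 2.3 Performance Guarantees

**Theorem 2.1.** *Suppose that $\kappa\to\infty$, $m\rho^2/\log^2\kappa\to\infty$ and $n\ge\kappa^{25}$. For fixed $\varepsilon>0$, the polynomial (1) with parameters (2) has degree $(1+\varepsilon+o(1))D_*$ and strongly separates $\mathbb P_0$ and $\mathbb P_1$.*

We have not optimized the exponent 25.

### 2.4 Degree Lower Bounds

Both lower bounds hold uniformly in $n$.

**Theorem 2.2.** *Suppose that $\kappa\to\infty$ and $m/\log^2\kappa\to\infty$. For fixed $\varepsilon\in(0,1)$ and $D\le(1-\varepsilon)D_*$, we have $\mathrm{Adv}_{\le D}=o(1)$.*

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. If $1\le m=o(d)$ and $\sigma\ge0$, then $\mathrm{Adv}_{\le D}=o(1)$ whenever*
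$$D\le c\cdot\begin{cases}(d\log d)^{1+1/m},&m\le\log d,\\[2pt] (d/m)\log^2(d/m),&m>\log d.\end{cases}$$

Theorems 2.1 and 2.2 give Theorem 1.1. Since $d^{1/m}\ge(\log d)/m$, both expressions in Theorem 2.3 are at least $(d/m)\log^2(d/m)$. Hence degree $O(d/m)$ never suffices when $m=o(d)$.

## 3 Statistical Guarantees

Let $R$ be the top $m\times m$ block of $G$. Define
$$h(R)=\frac1{\ell!}\sum_{\pi\in\mathfrak S_\ell}\ \prod_{\text{cycles }\gamma\text{ of }\pi}\operatorname{tr}R^{|\gamma|},\qquad A=\|h(R)\|_v,\qquad \nu=(n)_v\,\rho^jA^v.$$

**Proposition 3.1.** *We have $\mathbb E_0F=0$ and $\mathbb E_1F\ge\nu$. Moreover, with $\tau=\rho\sqrt{jm/e}$,*
$$\rho^\ell\,\ell!\,A\ge\tau^\ell.\tag{3}$$

**Proposition 3.2.** *Under the assumptions of Theorem 2.1, $\mathrm{Var}_0F+\mathrm{Var}_1F=o(\nu^2)$.*

*Proof of Theorem 2.1.* The degree is $2v\ell=(1+\varepsilon+o(1))D_*$. The means differ by at least $\nu>0$, and both standard deviations are $o(\nu)$. ∎

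## 4 Joint Moments Calculation

### 4.1 Gaussian Preliminaries

We use four standard facts [Jan97, Ver18]. Below, $g$ is a standard Gaussian vector.

- **Wick's formula.** Consider jointly Gaussian vectors that are each standard. The expectation of a product of entries of their Hermite tensors is a sum, over pairings of the tensor slots, of products of covariances. Only pairings with no pair inside a single tensor occur.
- **Hermite expansion.** We have $g^{\otimes b}=\sum_{I\subseteq[b]}H_{|I|}(g)\otimes\mathbb Eg^{\otimes(b-|I|)}$, with the first factor placed in the slots $I$. Also, $\|\langle T,H_i(g)\rangle\|_2\le\sqrt{i!}\,\|T\|_F$.
- **Hypercontractivity.** A polynomial $f$ of degree at most $i$ satisfies $\|f(g)\|_k\le(k-1)^{i/2}\|f(g)\|_2$ for $k\ge2$.
- **Concentration.** A nonnegative 1-Lipschitz function satisfies $\|f(g)\|_k\le\mathbb Ef(g)+C\sqrt k$.

Let $G'$ be an independent copy of $G$, with top block $R'$, and put $S=G^\top G'$. For even $i\ge2$,
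$$(i/e)^{i/2}\le(i-1)!!\le\sqrt2\,(i/e)^{i/2},\tag{4}$$
$$\mathbb E(\operatorname{tr}R)^i=(i-1)!!\,m^{i/2},\qquad \|\mathbb EG^{\otimes i}\|_F^2=\mathbb E(\operatorname{tr}S)^i\le(i-1)!!\,(md+i)^{i/2}.\tag{5}$$
The last bound follows by conditioning on $G$ and using the moments of $\chi^2_{md}$.

### 4.2 Moments of Words

**Definition 4.1 (Word).** A *letter* is an occurrence of $G$ or $G'$. It has a *row leg* and a *column leg*. A *word* is a pairing of the legs of some letters that joins these letters into one cycle. Two row legs may be paired only if one belongs to a $G$ and the other to a $G'$. The same rule applies to column legs.

To evaluate a word, give each pair of legs an index, multiply the resulting matrix entries, and sum. An index ranges over $[d]$ if it joins two row legs, and over $[m]$ otherwise.

Cutting the cycle at the indices in $[m]$ writes a word $\omega$ as the trace of a product of $m\times m$ matrices. Up to transposition, $a=a(\omega)$ of these factors are $R$ or $R'$, and $b=b(\omega)$ are $S$. The word has $a+2b$ letters. We call $\operatorname{tr}R$ and $\operatorname{tr}R'$ *loops*, and $\operatorname{tr}S$ a *link*. Every other word has $a+b\ge2$ and is called *long*.

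**Lemma 4.2.** *Let $j\ge2$ be any integer, and set*
$$\theta=C\big(j^{-1/6}+m^{-1/2}\big),\qquad \theta'=\theta+C\sqrt{j/(md)}.$$
*Every long word with $r=a+2b\le2j$ letters satisfies*
$$\|\omega\|_{4j/r}\le\big(\theta\sqrt{jm}\big)^a\big(\theta'\sqrt{jmd}\big)^b.$$

*Proof.* Let $k$ be the least even integer at least $4j/r$, so that $kr\le8j$. We bound $\|\omega\|_k$. Put $N=\lceil j^{2/3}\rceil$.

*Small dimension: $m\le N$.* The trace of a product of at least two matrices is at most the product of their Frobenius norms in absolute value. By Hölder's inequality, it suffices to bound those norms in $L^{8j}$. Concentration gives
$$\big\|\,\|R\|_F\big\|_{8j}\le C(m+\sqrt j)\le\theta\sqrt{jm}.$$
Given $G$, the function $\|G^\top G'\|_F$ is $\|G\|_{\rm op}$-Lipschitz in $G'$ and has mean at most $\sqrt m\,\|G\|_F$. Apply concentration to $G'$ and then to $G$, using $\mathbb E\|G\|_{\rm op}\le2\sqrt d$. This gives
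$$\big\|\,\|S\|_F\big\|_{8j}\le C\big(m\sqrt d+\sqrt{jd}+j\big)\le\theta'\sqrt{jmd}.$$

*Large dimension: $m>N$.* Expand $\mathbb E\omega^k$ by Wick's formula. There are $kr$ summation indices, of which $kb$ join two row legs. A Wick pairing matches occurrences of the same matrix, identifying row leg with row leg and column leg with column leg. It thereby divides the indices into classes.

No class is a singleton. Indeed, the two legs of a singleton index would be identified with each other, which Definition 4.1 forbids. A class contributes $d$ if all its indices join two row legs, and contributes $m$ otherwise. Each Wick term therefore equals $m^{\alpha}(d/m)^{\alpha'}$, with $\alpha\le kr/2$ and $\alpha'\le kb/2$. Comparing term by term,
$$\mathbb E\omega^k\le(m/N)^{kr/2}(d/m)^{kb/2}\,\mathbb E\omega_N^k,$$
where $\omega_N$ is the same word with $m=d=N$. The first case gives
$$\|\omega_N\|_k\le\big(Cj^{-1/6}\sqrt{jN}\big)^a\big(Cj^{-1/6}\sqrt j\,N\big)^b.$$
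The two displays prove the claim. ∎

### 4.3 Moments under a Tilt

**Lemma 4.3.** *Let $k\ge2$, and suppose that $\|f(G)\|_{k/(k-1)}\le1$. For every integer $b\ge1$,*
$$\big\|\mathbb E[f(G)G^{\otimes b}]\big\|_F\le\Big(\big(b(md+b)\big)^{1/4}+\sqrt{bk}\Big)^b.$$

*Proof.* View $G$ as a vector in $\mathbb R^{md}$. For $i\le b$ and a unit tensor $T$, Hölder's inequality and hypercontractivity give
$$\big|\mathbb E[f(G)\langle T,H_i(G)\rangle]\big|\le(k-1)^{i/2}\sqrt{i!}\le(bk)^{i/2}.$$
By (5), $\|\mathbb EG^{\otimes(b-i)}\|_F\le(b(md+b))^{(b-i)/4}$. Insert these bounds into the Hermite expansion of $G^{\otimes b}$ and apply the binomial theorem. ∎

## 5 Mean Calculation

The statistic $F$ is unchanged by permuting the rows of either matrix. It is also unchanged by rotating all rows of $X$, because the law of $G$ is rotation invariant. Under $\mathbb P_1$, we may therefore assume that $\Pi=I$ and that $Q$ consists of the first $m$ coordinate vectors. The pairs $(X_i,Y_i)$ are then independent, with $\mathbb EX_{ia}Y_{ib}=\rho\mathbf 1_{\{a=b\}}$.

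*Proof of Proposition 3.1.* Under $\mathbb P_0$, each term of (1) involves independent centered Hermite tensors, so its mean is zero.

Under $\mathbb P_1$, Wick's formula expresses each term as a nonnegative combination of moments of monomials in $G$. All such moments are nonnegative, so we may keep only the $(n)_v$ terms with $\phi=\psi$. Since $\mathbb E[K_G(X_i,Y_i)\mid G]=\rho^\ell h(R)$ and $v$ is even, these terms sum to $\nu$.

By the same positivity, keeping only the identity permutation in each factor $h$ gives
$$(\ell!A)^v\ge\mathbb E(\operatorname{tr}R)^j\ge(jm/e)^{j/2}.$$
This is (3). ∎

## 6 Variance Calculation

Throughout this section, the assumptions of Theorem 2.1 hold. With $\theta'$ as in Lemma 4.2, they imply
$$v=e^{(1+o(1))\ell},\qquad \ell\sqrt{\frac{j}{md}}=O\Big(\frac{\ell^2}{m\rho^2}\Big)=o(1),\qquad \ell\theta'=o(1),\tag{6}$$
and
$$\frac{\sqrt{jmd/e}}{\tau^2}=\sqrt{\frac{e\kappa}{j}}\le\frac{(1+\varepsilon)^{-1/2}}{\ell}.\tag{7}$$

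### 6.1 Decomposition of Diagrams

Write the two factors of $F^2$ using $G$ and $G'$. The product contains $2v$ kernels, which we call *positions*. A position $u$ has two *vertices* $\mathsf x_u,\mathsf y_u$, representing its Hermite tensors, and $\ell$ letters. Each letter has its row leg on $\mathsf x_u$ and its column leg on $\mathsf y_u$. The vertices form four families, one for each injection.

Group the $4v$ vertices into *blocks* according to their row labels. A block contains at most one vertex from each family. Wick's formula pairs the legs within each block, with no pair inside a vertex. Because $\ell$ is odd, only blocks of size two or four contribute.

A *diagram* is such a partition together with its leg pairings. A diagram with $q$ blocks of size four has $(n)_{2v-q}$ row labelings. Its letters split into words in the sense of Definition 4.1. Each pair joining a row leg to a column leg contributes a factor $\rho$. Thus
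$$\mathbb E_1F^2=\ell!^{-2v}\sum_{\text{diagrams}}(n)_{2v-q}\ \mathbb E\prod_\omega\rho^{a(\omega)}\omega.\tag{8}$$

Call a position $u$ *trivial* if $\{\mathsf x_u,\mathsf y_u\}$ is a block. Summing over the pairings in this block gives $\rho^\ell\ell!\,h(R)$ or $\rho^\ell\ell!\,h(R')$. The *core* of a diagram is its restriction to the other positions.

Suppose that a core $\mathfrak c$ has $w$ positions from the first factor and $w'$ from the second. Put
$$W=w+w',\qquad f=(|h(R)|/A)^{v-w},\qquad f'=(|h(R')|/A)^{v-w'}.$$
Define
$$\mathrm{val}(\mathfrak c)=\tau^{-\ell W}\,\mathbb E\Big[ff'\prod_{\omega\in\mathfrak c}\rho^{a(\omega)}|\omega|\Big],\qquad \Xi=\sum_{\mathfrak c\ne\emptyset}n^{-q}\,\mathrm{val}(\mathfrak c).$$

**Lemma 6.1.** *Both $\mathrm{Var}_0F$ and $\mathrm{Var}_1F$ are at most $2\nu^2\Xi$.*

*Proof.* The empty core contributes $(n)_{2v}\rho^{2j}A^{2v}$ to (8). This is at most $\nu^2\le(\mathbb E_1F)^2$. Since $v^2=o(n)$, we have $(n)_{2v-q}\le2n^{-q}(n)_v^2$. By (3), any other core contributes at most $2\nu^2n^{-q}\mathrm{val}(\mathfrak c)$. This bounds $\mathrm{Var}_1F$.

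Under $\mathbb P_0$, the rows of $X$ and of $Y$ are grouped separately. We obtain the diagrams in which every block consists of two $\mathsf x$-vertices or two $\mathsf y$-vertices, each with $(n)_v^2$ labelings. These diagrams are cores with $q=0$ and $W=2v$, and their words carry no factor $\rho$. Hence $\mathbb E_0F^2\le\nu^2\Xi$. ∎

### 6.2 Bounding a Single Core

Set $\delta=1/400$ and $\eta=(1+\varepsilon)^{-1/3}/\ell$. Let $\eta_W=\eta/3$ if $W\le\delta v$, and $\eta_W=\eta$ otherwise.

**Lemma 6.2.** *There is $\beta=o(1/\ell)$, the same for all cores, such that the following holds. A core with $p$ links, $z$ loops and $y$ letters in long words satisfies*
$$\mathrm{val}(\mathfrak c)\le\eta_W^{\,p}\,6^z\beta^y.$$

*Proof.* By (4)–(7), links and loops satisfy
$$\|\operatorname{tr}S\|_j\le\eta\tau^2,\qquad \|\rho\operatorname{tr}R\|_{4j}\le2\sqrt e\,\tau.$$
By Lemma 4.2 and (7), a long word with $r$ letters satisfies
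$$\|\rho^{a(\omega)}\omega\|_{4j/r}\le(\beta_0\tau)^r,\qquad \beta_0=\max\big\{\sqrt e\,\theta,\ (\sqrt e\,\theta'/\ell)^{1/2}\big\}.$$
Take $\beta=\sqrt3\,\beta_0$, which is $o(1/\ell)$ by (6).

*All cores.* By symmetry, assume $w\le w'$. Write
$$ff'=\Big(\frac{|h(R)h(R')|}{A^2}\Big)^{v-w'}\Big(\frac{|h(R)|}{A}\Big)^{w'-w}.$$
We apply Hölder's inequality with exponent $v$ for each factor of the first kind, $2v$ for each factor of the second kind, and $2j/r$ for each word with $r$ letters. The reciprocals sum to
$$\frac{v-w'}v+\frac{w'-w}{2v}+\frac{\ell W}{2j}=1.$$
Factors of the first kind have norm one, by independence. Hypercontractivity applied to the polynomial $h^{v/2}$ gives $\|h\|_{2v}\le3^{\ell/2}A$. A link uses one letter from each factor of $F^2$, so $\ell(w'-w)\le z+y$. The factors of the second kind therefore cost at most $3^{(z+y)/2}$. Since $2\sqrt{3e}<6$, the bound follows with $\eta$ in place of $\eta_W$.

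*Small cores.* It remains to consider $W\le\delta v$ and $p\ge1$. By Cauchy–Schwarz,
$$\tau^{\ell W}\mathrm{val}(\mathfrak c)\le\Big(\mathbb E\big[ff'(\operatorname{tr}S)^{2p}\big]\Big)^{1/2}\Big(\mathbb E\Big[ff'\prod_{\omega\text{ not a link}}\rho^{2a(\omega)}\omega^2\Big]\Big)^{1/2}.$$
The preceding Hölder argument, applied to the squared words, bounds the second factor by $(6\tau)^z(\beta\tau)^y$. For the first factor, independence gives
$$\mathbb E\big[ff'(\operatorname{tr}S)^{2p}\big]=\big\langle\mathbb E[fG^{\otimes2p}],\ \mathbb E[f'G'^{\otimes2p}]\big\rangle.$$
We have $\|f\|_{v/(v-w)}=1$, $p\le\ell w$ and $2p\le\delta j$. Lemma 4.3 with $k=v/w$ yields
$$\|\mathbb E[fG^{\otimes2p}]\|_F\le\Big(\big(\delta j(md+j)\big)^{1/4}+\sqrt{2j}\Big)^{2p}\le\big(2(\delta jmd)^{1/4}\big)^{2p},$$
where we used $j=o(md)$. The same bound holds for $f'$. The first factor is thus at most $(4\sqrt{\delta jmd})^p$. Finally, $4\sqrt\delta<1/(3\sqrt e)$, so (7) gives $4\sqrt{\delta jmd}\le\eta\tau^2/3$. ∎

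### 6.3 Proof of Proposition 3.2

By Lemma 6.1, it suffices to show that $\Xi=o(1)$. Call positions $u,u'$ from different factors *twins* if $\{\mathsf x_u,\mathsf x_{u'}\}$ and $\{\mathsf y_u,\mathsf y_{u'}\}$ are both blocks. Call the remaining positions of the core *strays*.

Fix a block partition with $t$ pairs of twins and $r$ strays, so that $W=2t+r$. We sum the bound of Lemma 6.2 over the leg pairings. This sum factors over the pairs of twins and the set of strays.

**Twins.** The two blocks are paired by permutations $\pi,\pi'\in\mathfrak S_\ell$. Fixed points of $\pi^{-1}\pi'$ give links, and its other cycles give long words. One pair of twins contributes at most
$$\ell!\sum_{i=0}^\ell\binom\ell i\,i!\,\beta^{2i}\eta_W^{\ell-i}\le\ell!\,(\eta_W+\ell\beta^2)^\ell=:B_W.$$
Since $\ell\beta^2=o(1/\ell)$, Stirling's formula and (6) give
$$vB_W\le(1+\varepsilon)^{-\ell/3}e^{o(\ell)}\ \text{ for all }W,\qquad v^2B_W\le(e/3)^\ell e^{o(\ell)}\ \text{ for }W\le\delta v.\tag{9}$$

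**Strays.** A stray letter in a loop or link must have a leg in a block of size four. Otherwise its position would be trivial or a twin. At most $4\ell q$ letters have such a leg.

We encode a pairing in three steps.

1. Mark each stray letter as belonging to a loop, a link or a long word. This determines the loops.
2. Choose a partner for each $G$-letter in a link. There are at most $\ell$ choices, and $\ell\eta_W\le1$.
3. Pair the remaining legs. If $y$ letters are marked long, there are at most $(4\ell)^y$ ways.

The weighted sum is therefore at most a product over letters. A letter with a leg in a block of size four contributes at most $6+1+4\ell\beta\le8$. Every other letter contributes at most $4\ell\beta\le e^{-4}$. Including the factor $n^{-q}$, the strays contribute at most
$$e^{-4\ell r}\Big(\frac{(8e^4)^{4\ell}}n\Big)^q\le e^{-4\ell r}.$$
Here we used $4\log(8e^4)<25$ and $n\ge\kappa^{25}$.

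**Summing over partitions.** The twins can be chosen in $\binom vt^2t!\le\min\{v^{2t},2^vv^t\}$ ways. The strays and their blocks can be chosen in at most $(2v)^r(4v)^{2r}$ ways. Let $\xi=o(1)$ be the largest of $32v^3e^{-4\ell}$ and the two right sides in (9). Separating $W\le\delta v$ from $W>\delta v$,
$$\Xi\le\sum_{t+r\ge1}\xi^{t+r}+2^v\sum_{\substack{t\le v,\ r\le2v\\2t+r>\delta v}}\xi^{t+r}\le O(\xi)+2^v(2v+1)^2\xi^{\delta v/2}=o(1).\qquad∎$$

## 7 Limits of Polynomial Tests via Schur Functions

In this section, $j$ is a running index and is no longer fixed by (2).

### 7.1 An Exact Formula for the Advantage

Let $s_\mu$ be the Schur function of a partition $\mu$, evaluated on a matrix through its eigenvalues. For a partition $\lambda$, write $2\lambda=(2\lambda_1,2\lambda_2,\dots)$ and
$$Z_\lambda(x)=\prod_i\prod_{t=1}^{\lambda_i}(x+2t-i-1).$$

**Lemma 7.1** (see [Mac95, Chapter VII, §§2–3]). *Let $U$ be an $m\times m$ corner of a Haar orthogonal $d\times d$ matrix. Let $R$ be a standard Gaussian $m\times m$ matrix, and let $\mu$ have at most $m$ parts. If $\mu=2\lambda$, then*
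$$\mathbb Es_\mu(U)=Z_\lambda(m)/Z_\lambda(d),\qquad \mathbb Es_\mu(R)=Z_\lambda(m).$$
*If $\mu$ has an odd part, both expectations vanish.*

The first identity is the zonal polynomial formula for $\mathbb Es_\mu(PO)$, with $O$ Haar and $P$ a projection of rank $m$. The second follows by scaling and letting $d\to\infty$.

Let $a_\mu(n)$ be the multiplicity of the Schur functor indexed by $\mu$ in
$$\bigoplus_{v=0}^n\mathrm{Sym}^v\Big(\bigoplus_{i\ge1}\mathrm{Sym}^iV\Big).\tag{10}$$
These nonnegative integers increase with $n$ to finite limits $a_\mu$. Put $\chi_j=\sum_{|\mu|=j}a_\mu s_\mu$. Taking the character of (10) at $n=\infty$ gives
$$\Phi(z):=\sum_{j\ge0}\chi_j(z)=\prod_{\alpha\ne0}(1-z^\alpha)^{-1}=\exp\Big(\sum_{i\ge1}\frac{\mathcal H(z^i)-1}{i}\Big).\tag{11}$$
Here $\alpha$ ranges over nonnegative integer vectors, $z^i$ is the entrywise power, and
$$\mathcal H(z)=\prod_a(1-z_a)^{-1}=\exp\Big(\sum_{r\ge1}\frac{p_r(z)}r\Big),\qquad p_r(z)=\sum_az_a^r.$$

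**Proposition 7.2.** *For all $n$, $m\le d$ and $\sigma\ge0$,*
$$\mathrm{Adv}_{\le D}^2=\sum_{\substack{2\le j\le D/2\\ j\text{ even}}}\rho^{2j}\sum_{\lambda}a_{2\lambda}(n)\frac{Z_\lambda(m)}{Z_\lambda(d)},$$
*where $\lambda$ ranges over partitions of $j/2$ with at most $m$ parts.*

*Proof.* Products of normalized Hermite polynomials in $X$ and $Y$ form an orthonormal basis under $\mathbb P_0$. The squared advantage is the sum of the squared $\mathbb P_1$-means of the nonconstant basis elements of degree at most $D$.

Given $(\Pi,Q)$, the cross-covariance of $Y$ and $X$ is $\rho\Pi\otimes Q^\top$. By Wick's formula, a basis element has mean zero unless its degrees in $X$ and $Y$ agree. When both equal $j$, the conditional means form the matrix $\mathrm{Sym}^j(\rho\Pi\otimes Q^\top)$. With an independent copy $(\Pi',Q')$, this level contributes
$$\big\|\mathbb E\,\mathrm{Sym}^j(\rho\Pi\otimes Q^\top)\big\|_F^2=\rho^{2j}\,\mathbb E\operatorname{tr}\mathrm{Sym}^j\big(\Pi\Pi'^\top\otimes Q^\top Q'\big).$$
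Averaging over the permutation projects $\mathrm{Sym}(\mathbb C^n\otimes V)=(\mathrm{Sym}\,V)^{\otimes n}$ onto $\mathrm{Sym}^n(\mathrm{Sym}\,V)$, which is the space (10). The contribution is therefore $\rho^{2j}\sum_{|\mu|=j}a_\mu(n)\,\mathbb Es_\mu(Q^\top Q')$. Since $Q^\top Q'$ has the law of $U$, Lemma 7.1 finishes the proof. ∎

Let $T_j$ denote the $j$th summand, with $a_{2\lambda}$ in place of $a_{2\lambda}(n)$. It does not depend on $n$, and it is nondecreasing in $m$ and in $\rho$. For both lower bounds, it suffices to show that $\sum_{2\le j\le D/2}T_j=o(1)$, where $j$ is even.

### 7.2 Proof of Theorem 2.2

**Comparison with a Gaussian matrix.** Each factor of $Z_\lambda(m)/Z_\lambda(d)$ has the form $(m+x)/(d+x)$ with $x>-m$. This function of $x$ is concave, so
$$\frac{m+x}{d+x}\le\frac md(1+\gamma x),\qquad\gamma=\frac1m-\frac1d.$$
There is an integer $M\ge m$ such that
$$1+\gamma x\le(1+1/m)(1+x/M)\quad\text{for all }x>-m.$$
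If $\gamma\le1/(m(m+1))$, take $M=m(m+1)$. The inequality is then immediate for $x\ge0$, and its right side is at least one for $x<0$. Otherwise take $M=\lceil1/\gamma\rceil$ and use $1\le\gamma M\le1+1/m$.

Since $Z_\lambda(M)\ge0$ for every $\lambda$, Lemma 7.1 now gives
$$T_j\le\Big(\frac{1+1/m}{\kappa M}\Big)^{j/2}\mathbb E\chi_j(R_M),\tag{12}$$
where $R_M$ is a standard Gaussian $M\times M$ matrix.

**Bounding the character.** By (11), $\chi_j$ is a nonnegative combination of products $\prod_ip_{r_i}$ with $\sum_ir_i=j$. Put $b=\sqrt{jM/e}$ and $\vartheta=C(j^{-1/6}+m^{-1/2})$. By (4), (5) and Lemma 4.2,
$$\|\operatorname{tr}R_M\|_j\le2^{1/(2j)}b,\qquad \|\operatorname{tr}R_M^r\|_{j/r}\le(\vartheta b)^r\quad(2\le r\le j).$$
Hölder's inequality bounds $\mathbb E\chi_j(R_M)$ by $\sqrt2\,b^j$ times the value of $\chi_j$ under the substitution $p_1=1$, $p_r=\vartheta^r$ for $r\ge2$. In particular, $T_j=O(\kappa^{-j/2})\to0$ for each fixed $j$.

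Now take $t>0$ with $t\vartheta\le1/2$, and substitute $p_1=t$ and $p_r=(t\vartheta)^r$ in (11). In the exponent, the term $i=1$ is at most $e^{t+1}-1$. The other terms sum to at most $\sum_{i\ge2}2^{1-i}=1$. By homogeneity and (12),
$$T_j\le\sqrt2\,\Big(\frac{(1+1/m)\,j}{e\kappa t^2}\Big)^{j/2}\exp(e^{t+1}).\tag{13}$$

**Summing over $j$.** Let $j_0$ be a large constant depending on $\varepsilon$. For $j_0\le j\le(1-\varepsilon)e\kappa\log^2\kappa$, choose $t=(1-\varepsilon/4)\log j$. The condition $t\vartheta\le1/2$ holds because $m\gg\log^2\kappa$. The function $j/\log^2j$ increases on this range, so it is at most $(1-\varepsilon)e\kappa$. Also, $e^{t+1}=e\,j^{1-\varepsilon/4}$ and $m\to\infty$. Thus (13) gives
$$T_j\le(1-\varepsilon/4)^{j/2}.$$
This bound is summable, and each fixed term tends to zero. Dominated convergence completes the proof. ∎

### 7.3 Proof of Theorem 2.3

By monotonicity, assume $\rho=1$. Write $L=\log d$. Passing to subsequences lets us treat each range of $m$ separately.

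If $m\ge L^3$, Theorem 2.2 applies. Suppose that $m<L^3$. Monotonicity in $m$ and the preceding proof, applied with $\lceil L^3\rceil$ responses, show that $\sum_{j\le d^{0.9}}T_j=o(1)$.

The remaining levels satisfy $d^{0.9}<j\le d^3$. Together they involve at most $(d^3+1)^m=e^{O(L^4)}$ partitions. It suffices to show that each contributes $\exp(-\Omega(d^{0.9}))$. Fix such a partition $\lambda$ and put $x_i=2\lambda_i$, so that $\sum_ix_i=j$. Sums and products below run over its nonzero parts.

**The ratio.** Since $(m+x)/(d+x)$ increases with $x$, row $i$ contributes to $Z_\lambda(m)/Z_\lambda(d)$ at most
$$\prod_{t=0}^{\lambda_i-1}\frac{m+2t}{d+2t}\le d^{O(m)}\prod_{t=1}^{\lambda_i}\Big(1+\frac d{2t}\Big)^{-1}.$$
Compare the logarithm of the last product with an integral over $[0,\lambda_i]$. The error is $O(L)$, so
$$\log\frac{Z_\lambda(m)}{Z_\lambda(d)}\le-\frac12\sum_i\Big[x_i\log\Big(1+\frac d{x_i}\Big)+d\log\Big(1+\frac{x_i}d\Big)\Big]+O(L^7).$$

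**The multiplicity.** For $0\le y<1$, we have $y^i/(1-y^i)\le y/(i(1-y))$. Expanding the product that defines $\mathcal H$ then shows that $\mathcal H(z^i)-1\le(\mathcal H(z)-1)/i$ on $[0,1)^m$. Schur functions have nonnegative coefficients, and $s_\mu$ contains the monomial $z^\mu$. Hence (11) gives
$$a_{2\lambda}\,z^{2\lambda}\le\Phi(z)\le e^{2\mathcal H(z)}.$$
Take $z_i=x_i/(x_i+u)$, where $u>0$ may depend on $\lambda$. Combining the two estimates,
$$\log\Big(a_{2\lambda}\frac{Z_\lambda(m)}{Z_\lambda(d)}\Big)\le2\mathcal H+\sum_ig(x_i)+O(L^7),\tag{14}$$
where $\mathcal H=\prod_i(1+x_i/u)$ and
$$g(x)=x\log\Big(1+\frac ux\Big)-\frac x2\log\Big(1+\frac dx\Big)-\frac d2\log\Big(1+\frac xd\Big).$$

**Few responses: $m\le L/8$.** Here $j\le c(dL)^{1+1/m}$. Set
$$E=d\sum_i\log(1+x_i/d)\ge d^{0.9}/2,\qquad u=\frac E{4m}.$$
Then $\sum_ig(x_i)\le mu-E/2=-E/4$.

If $E\le dL/2$, the inequality $1+x/u\le(1+x/d)^{\max\{1,d/u\}}$ gives
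$$\mathcal H\le\exp(\max\{E/d,4m\})\le\sqrt d.$$
If $E>dL/2$, the arithmetic–geometric mean inequality gives
$$\mathcal H\le(1+4j/E)^m\le\big(1+8c(dL)^{1/m}\big)^m\le dL/32.$$
The last step holds for small $c$ because $(dL)^{1/m}\ge e^8$. In both cases $\mathcal H\le E/16$, so (14) is at most $-E/8+O(L^7)$.

**Intermediate range: $L/8<m<L^3$.** Here $j\le c'dL^2/m$, where $c'$ is an absolute multiple of $c$. Set
$$E=\sum_i\min\{x_i,d\}\in[d^{0.9},j],\qquad u=\frac{4E}L\le32c'd.$$
For small $c'$, we claim that
$$g(x)\le2u^2/d-\min\{x,d\}/10.$$
For $x\ge d$, this follows from $g(x)\le u-(d/2)\log2$. For $x<d$, the last term of $g$ is at most $-x/3$. Its first two terms sum to at most
$$x\log\big(1+u/\sqrt{xd}\big)\le u\sqrt{x/d}\le x/5+2u^2/d.$$
This proves the claim. Consequently,
$$\sum_ig(x_i)\le\frac{32mE^2}{dL^2}-\frac E{10}\le\Big(32c'-\frac1{10}\Big)E\le-\frac E{20}.$$

It remains to bound $\mathcal H$. The parts with $x_i\le d$ contribute at most $e^{E/u}=d^{1/4}$. If there are $r\ge1$ larger parts, then $u\ge4rd/L$. Using $\log(1+y^2)\le y$ and $j\le8c'dL$, their contribution is at most
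$$\Big(1+\frac{jL}{4r^2d}\Big)^r\le\exp\sqrt{\frac{jL}{4d}}\le d^{\sqrt{2c'}}\le d^{1/4}.$$
Thus (14) is at most $2\sqrt d-E/20+O(L^7)$.

In both ranges, each partition contributes $\exp(-\Omega(d^{0.9}))$, as required. ∎
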